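# How Stateful Must a Switch Be? Tight State Bounds for Value-Oblivious Switch Mechanisms under Temporal Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch mechanism hides the timestamps of a time series by exchanging the current value with a buffered one before each release. Ye et al. introduced such mechanisms for temporal local differential privacy (TLDP) and found that keeping state lowers their misalignment cost. We determine how much state is needed, for mechanisms that make one switch per timestamp and choose it without reading the values. Let $\lambda=\Theta(k/\epsilon)$, where $k$ is the privacy window and the budget $\epsilon$ is at most a constant. Assume an infinite value domain, privacy for all output events, lookahead polynomial in $\lambda$, and $\delta$ a sufficiently small inverse polynomial in $\lambda$. For large $\lambda$, a small constant $c$ and $24\le m\le c\sqrt{\lambda/\ln\lambda}$, the least state that achieves misalignment $m\lambda$ per value is $\Theta(\lambda m^{-2}\ln m)$ bits, not counting the buffer. In particular, the optimal cost $\Theta(\lambda)$ takes $\Theta(\lambda)$ bits, and with $c\ln^2\lambda$ bits or fewer the cost is $\Omega(\lambda^{3/2}/\sqrt{\ln\lambda})$. The lower bound needs no computational assumption and allows the state to be secret.

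## I. Introduction

Meter readings and medical signals are often useful only if their values are exact. TLDP [2] protects such series by perturbing time: an observer should not be able to tell whether two values fewer than $k$ timestamps apart were exchanged.

Ye et al. [1] proposed to do this with one *switch* per timestamp. Their mechanism RanSwitch chooses each switch independently. StaSwitch also tracks the delay of each buffered value, which takes $O(k\log k)$ bits, and they report gains of roughly 20%. This leaves two questions. How much can state improve a switch mechanism? And how many bits does the improvement take?

**Example: A Parked Value.** Adjacent values must be selected with similar probabilities, so the selection probability has to fade gradually toward the far end of the buffer. Occasionally a far slot is selected, and the current value is parked there. That value now inherits the low selection probability of the slot, while its temporal neighbors are selected at the full rate. To remove this difference, the mechanism must remember something about where it has parked values.

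The example suggests the answer. At cost $m\lambda$, the fading region has about $\lambda$ slots, and about $\lambda/m$ of them hold parked values. Only about $\lambda/m^2$ of these values are due for release before they leave the region. A mechanism can decide in advance which ones they are, and describe their slots with about $\ln m$ bits each. We prove that this can be carried out and that no strategy in the model does better.

We make three contributions, under the assumptions listed in the abstract.

- We construct TicketSwitch, which has cost at most $3m\lambda$ and uses $O((\lambda/m^2+\ln(k/\delta))\ln m)$ bits (Theorem 2).
- We prove that cost $m\lambda$ requires $\Omega(\lambda m^{-2}\ln m)$ bits for $2\le m\le c\sqrt{\lambda/\ln\lambda}$ (Theorem 3). The bound covers arbitrary time-dependent probability tables and update rules.
- We deduce that state is worth a factor $\Omega(\sqrt{\lambda/\ln\lambda})$ in cost (Corollary 1).

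Section II defines the model. Sections III and IV give a baseline mechanism and its low-state version. Section V proves the lower bound. Section VI reviews related work, and Section VII concludes.

## II. Problem Definition and Preliminaries

### A. Temporal Local Differential Privacy

A time series is a sequence $S=(S_1,S_2,\dots)$ over an infinite domain, which we take to contain the positive integers. Two series are *neighbors* if one arises from the other by exchanging entries $i$ and $j$ with $|i-j|<k$, where $k\ge2$.

**Definition 1 (TLDP).** A mechanism $\mathcal A$ satisfies $(\epsilon,\delta)$-TLDP if, for all neighbors $S,S'$ and every measurable set $\mathcal R$ of outputs,
$$\Pr[\mathcal A(S)\in\mathcal R]\le e^\epsilon\Pr[\mathcal A(S')\in\mathcal R]+\delta .$$

This is the standard form of approximate privacy [3]. In [1] the inequality is written for single outputs. On an infinite series every single output may have probability zero, so we do not use that form.

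Throughout, $0<\epsilon\le\epsilon_0$ for a fixed $\epsilon_0$, on which constants may depend. We put
$$\lambda=(k-1)\lceil1/\epsilon\rceil=\Theta(k/\epsilon).$$

### B. Problem Definition

**Definition 2 (Switch Mechanism).** Slot $x$ initially holds $S_x$. At timestamp $t$, a switch mechanism computes
$$(X_t,\sigma_{t+1})=F_t(\sigma_t,\omega_t)$$
from its state $\sigma_t$ and an independent random seed $\omega_t$. It exchanges the contents of slot $t$ and the *target* slot $X_t\ge t$, and then releases slot $t$. It has *$s$ bits of state* if each $\sigma_t$ takes at most $2^s$ values. It has *lookahead $w$* if $X_t\le t+w$ always holds.

The functions $F_t$ are arbitrary. Thus the clock, the buffer and the computation within a timestamp are free. RanSwitch and StaSwitch both have this form.

Let $\pi_X(t)$ be the original index of the value released at $t$. The **cost** is the misalignment per value,
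$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,|\pi_X(t)-t| .$$
We seek the least $s$ with which a given cost is achievable.

## III. FlagSwitch: A Baseline Mechanism

We first ignore the size of the state and work on a finite series of length $T$.

### A. Perturbation Protocol

Fix an integer $m\ge8$, and let
$$L=m\lambda,\qquad \varphi(l)=\min\{1,\,e^{-(l-L)/2\lambda}\}.$$
At timestamp $t$, a slot $x\in[t,T]$ is *used* if it has already been a target. Its weight is $1$ if it is used and $\varphi(x-t)$ otherwise. FlagSwitch draws $X_t$ with probability proportional to weight.

A slot $x>t+L$ has *depth* $d=x-t-L$. Whenever such a slot exists, the total weight $W_t$ exceeds $L$. Hence an unused slot of depth $d$ is drawn with conditional probability at most
$$e^{-d/2\lambda}/L. \tag{1}$$

### B. Privacy and Utility Analysis

**Theorem 1.** FlagSwitch satisfies $(\epsilon,0)$-TLDP, and its expected total misalignment is at most $3LT$.

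*Proof.* At timestamp $t$, a used slot holds a value of index less than $t$, and an unused slot $x$ holds $S_x$. So an unreleased value $S_i$ has weight $\varphi(i-t)$ wherever it is stored, and
$$\Pr[\pi_X=\pi]=\prod_t\frac{\varphi(\pi(t)-t)}{W_t}.$$
Replace $\pi$ by $(i\,j)\circ\pi$, where $0<j-i<k$. At most two numerators change. They move in opposite directions, each by a factor of at most $e^{(k-1)/2\lambda}\le e^{\epsilon/2}$.

The denominator $W_t$ changes by at most $\varphi(i-t)-\varphi(j-t)$. This is zero unless $j>t+L$, and in that case $W_t>L$ for both permutations. The sum of these bounds over $t$ telescopes to at most $j-i$. So the product of the denominators changes by a factor of at most $e^{(k-1)/L}\le e^{\epsilon/2}$. This proves privacy.

The total misalignment of a permutation is twice its total advance $\sum_t(\pi(t)-t)_+$. By (1), the expected advance at each timestamp is at most
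$$L+\sum_{d\ge1}de^{-d/2\lambda}/L\le L+4\lambda^2/L\le3L/2.\qquad∎$$

## IV. TicketSwitch: A Mechanism with Little State

### A. Perturbation Protocol

We rewrite FlagSwitch so that the extra weight of a used slot is sampled ahead of time. For $t\ge T-L$ the target is uniform on $[t,T]$ and needs no memory. Each earlier timestamp is processed in consecutive *ticks*, as follows.

1. Every slot has a *schedule*, initially empty. When a slot becomes a target, its schedule is replaced by independent $\mathrm{Poisson}(1/L)$ numbers of tickets, one number for each later tick.
2. In a tick of timestamp $t$, each slot $x\in[t,T]$ receives $\mathrm{Poisson}(\varphi(x-t)/L)$ valid tickets. In addition, each ticket scheduled for $x$ at this tick is valid with probability $1-\varphi(x-t)$.
3. If the tick has no valid ticket, the next tick begins. Otherwise $X_t$ is the owner of a uniformly random valid ticket.
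4. Timestamp $t$ starts at tick $c_t$, where $c_1=4$. If it takes $g_t$ ticks, then $c_{t+1}=\max\{c_t+g_t,\,4(t+1)\}$.

Ticks are examined in order. So, given the past targets and $c_t$, the remaining schedules of the used slots are independent Poisson sequences. In every tick the slots therefore hold independent Poisson numbers of valid tickets, with means proportional to their weights. Hence the targets have exactly the law of FlagSwitch.

Fix an integer $\Gamma\ge1$. Give slot $x$ the *deadline* $D(x)=4(x-L)+\Gamma$. Call $x>t+L$ *marked* if its schedule has a ticket in the ticks $[c_t,D(x))$. Let $\mathcal M_t$ be the set of marked slots.

At the start of each timestamp we may redraw this portion of every marked schedule, conditioned on its being nonempty. By the independence just noted, this preserves the joint law of the past targets, the counter and the remaining schedules.

**TicketSwitch** runs this redrawn process, storing only $c_t-4t$ and $\mathcal M_t$. It *fails* if one of the following occurs.

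- (F1) Timestamp $t$ needs a tick numbered $4(t+1)+\Gamma$ or higher.
- (F2) The drawn target exceeds $t+L+2\lambda\Gamma$.
- (F3) The next marked set is outside the list given by Lemma 1 below.

On failure it sets $X_t=t$ for the current and all remaining timestamps.

A scheduled ticket of $x$ can be valid only if $x>t+L$, and then $D(x)\ge4(t+1)+\Gamma$. So, until a failure, tickets past their deadlines play no role and the simulation is exact.

### B. State Analysis

**Lemma 1.** For every $t$ there is a list of at most $m^{H+\Gamma}$ sets, with $H=O((\lambda+\Gamma)/m^2)$, that contains $\mathcal M_t$ with probability at least $1-e^{-\Gamma}$ in the process run without failures.

*Proof.* Fix a set $A$ of slots beyond $t+L$, identified with their depths. Distinct slots are first targeted at distinct timestamps. Sum over these timestamps and apply (1) to each. This shows that all slots of $A$ are used with probability at most $\prod_{d\in A}(2/m)e^{-d/2\lambda}$.

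Given the past targets and $c_t\ge4t$, the used slots are marked independently, with probability at most $(4d+\Gamma)/L$ at depth $d$. Thus
$$\Pr[\mathcal M_t=A]\le\prod_{d\in A}p_d,\qquad p_d=\frac{12+2\Gamma/\lambda}{m^2}\,e^{-d/4\lambda}.$$

Let $q=1-1/\ln m$, so that $q\ge1/2$ and $m^{-2q}=e^2m^{-2}$. Then
$$\sum_dp_d^q\le H:=8e^2(12\lambda+2\Gamma)/m^2,$$
and hence $\sum_A\Pr[\mathcal M_t=A]^q\le\prod_d(1+p_d^q)\le e^H$.

List the sets of probability at least $\eta=m^{-(H+\Gamma)}$. There are at most $1/\eta$ of them. The others have total probability at most $\eta^{1-q}e^H=e^{-\Gamma}$. ∎

### C. Privacy and Utility Analysis

Let $T_0=\lceil2k/\delta\rceil$ and $\Gamma=\lceil\log_2(6(1+e^\epsilon)T_0/\delta)\rceil$. On an infinite series, TicketSwitch runs independently on consecutive segments. The first segment has a uniformly random length in $\{1,\dots,T_0\}$, and the others have length $T_0$.

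**Theorem 2.** For every integer $m\ge8$ and every $0<\delta\le1/2$, TicketSwitch is an $(\epsilon,\delta)$-TLDP switch mechanism. It has cost at most $3m\lambda$, lookahead $O(\lambda(m+\ln(k/\delta)))$, and
$$O\big((\lambda/m^2+\ln(k/\delta))\ln m\big)$$
bits of state.

*Proof.* We first bound the failure probability. Each tick has a valid ticket with conditional probability at least $1-1/e$, so $\mathbb E[2^{g_t}\mid\text{past}]\le5$. Failure (F1) at $t$ requires $\sum_{v=u}^t(g_v-4)>\Gamma$ for some $u\le t$. This has probability at most $2^{-\Gamma}\sum_{j\ge1}(5/16)^j\le2^{-\Gamma}$.

The first target to cause (F2) is unused. By (1), it is drawn at a given timestamp with probability at most $e^{-\Gamma}$. Together with Lemma 1, a segment fails with probability at most $\beta=3T_02^{-\Gamma}$.

On a segment, TicketSwitch is therefore within total variation distance $\beta$ of FlagSwitch. So it satisfies TLDP there with parameters $\epsilon$ and $(1+e^\epsilon)\beta\le\delta/2$. Two exchanged entries lie in different segments with probability at most $k/T_0\le\delta/2$. This proves privacy.

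No value is advanced after a failure, so the cost bound of Theorem 1 still holds. Rule (F2) bounds the lookahead. The state consists of an index into the list, the number $c_t-4t\in[0,\Gamma]$, a failure bit, the segment length and the position in the segment. ∎

## V. A Matching Lower Bound

**Theorem 3.** There is a constant $a\ge1$, depending only on $\epsilon_0$, with the following property. Suppose
$$2\le m\le\rho,\qquad\lambda\ge a\,m^2\ln\rho,\qquad\delta\le\epsilon\rho^{-a}.$$
Then every $(\epsilon,\delta)$-TLDP switch mechanism with lookahead at most $\rho\lambda$ and cost at most $m\lambda$ has at least $\lambda\ln m/(am^2)$ bits of state.

The proof shows that a mechanism with little state cannot keep its targets concentrated. Privacy makes the targets spill from a busy block of slots into the next block. It also makes the values parked there leave at the busy rate. A mechanism that has forgotten where they are can arrange this only by making the whole next block busy. The busy region then grows until there are too few timestamps to serve it.

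Put $K_0=e^{2+\epsilon_0}$, $K=e^2K_0$ and $\delta'=2\lceil1/\epsilon\rceil K_0\delta=O(\delta/\epsilon)$.

### A. Effect of an Exchange on the Targets

The map $X\mapsto\pi_X$ is a bijection from the sequences with $X_t\ge t$ to the injections $\mathbb N\to\mathbb N$. So we can define an involution $\Phi_{xy}$ on these sequences by $\pi_{\Phi_{xy}X}=(x\,y)\circ\pi_X$.

**Lemma 2.** Let $0<y-x\le\lambda$.

(a) For every measurable $f$ with values in $[0,1]$, we have $\mathbb Ef(X)\le K_0\,\mathbb Ef(\Phi_{xy}X)+\delta'$.

(b) We have $(\Phi_{xy}X)_t=\tau_t(X_t)$, where $\tau_1=(x\,y)$ and $\tau_t$ evolves as follows. If $\tau_t$ fixes $t$, then $\tau_{t+1}=\tau_t$. If $\tau_t=(t\,u)$, then $\tau_{t+1}=(X_t\,u)$ when $X_t\notin\{t,u\}$, and $\tau_{t+1}$ is the identity otherwise.

*Proof.* (a) The input $(1,2,\dots)$ produces the output $\pi_X$. After $x$ and $y$ are exchanged, it produces $\pi_{\Phi_{xy}X}$. This exchange is a product of at most $2\lceil1/\epsilon\rceil-1$ exchanges at distance less than $k$. Chain Definition 1 along them, and integrate over the level sets of $f$.

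(b) Process the two inputs side by side, so that they release the same values. Inductively, their buffers before timestamp $t$ differ by $\tau_t$, so their targets do too. The difference moves only when one of its two slots is the current slot. It then follows the parked value to $X_t$, or disappears if $X_t\in\{t,u\}$. ∎

Let $Q_t$ be the number of slots after $t$ that have been targeted by timestamp $t$. If slot $x$ is first targeted at $u<x$, then $S_x$ is released $x-u$ timestamps early. Therefore
$$\sum_{t\le T}Q_t\le\sum_{t\le T}|\pi_X(t)-t|. \tag{2}$$

**Lemma 3.** Let $\delta'\le1/32$, and let $E$ be an interval of $h\le\lambda/(64K)$ timestamps. In expectation, at least $7h/8$ distinct slots after $E$ are targeted during $E$.

*Proof.* For $x\in E$ consider two events: slot $x$ is targeted during $E$; and slot $X_x$ is targeted again later in $E$. The number we want is $h$ minus the number of these $2h$ events that occur.

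Let $y$ be one of the first $\lambda-h$ slots after $E$. By Lemma 2(b), either event for $x$ implies that $X$ or $\Phi_{xy}X$ targets $y$ during $E$. So each event has probability at most $(K_0+1)\Pr[y\text{ is targeted during }E]+\delta'$. Averaging over $y$ bounds this by $Kh/(\lambda-h)+\delta'\le1/16$. ∎

With (2), Lemma 3 gives the routine bound that the cost is $\Omega(\lambda)$ for large $\lambda$ and small $\delta/\epsilon$, whatever the state.

### B. Private Sets Against Small Families

Given a graph and two vertex sets $Y,Z$, call an edge *concordant* if it joins $Y\cap Z$ to the complement of $Y\cup Z$. Call it *discordant* if it joins $Y\setminus Z$ to $Z\setminus Y$. Write $\mathrm{con}(Z)$ and $\mathrm{dis}(Z)$ for the numbers of such edges.

We need to compare these numbers for exponentially many $Z$ without multiplying $\delta$ by that many. To do so we adapt the monitor argument of [8], which selects a worst test by the exponential mechanism [9].

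**Lemma 4.** Let a graph $G$, a set $Y$ and a family $\mathcal Z$ of at most $M$ sets be functions of $X$. Suppose the edges of $G$ lie in a fixed finite set $P$ of pairs of positive integers at distance at most $\lambda$. Suppose also that, for each edge $xy$ of $G$, the map $\Phi_{xy}$ preserves $G$ and $\mathcal Z$ and replaces $Y$ by $(x\,y)Y$.

Let $\gamma\ge e$, $\kappa>0$ and $\xi\ge1$. Let $g(Z)$ be a score that changes by at most $1$ under each such $\Phi_{xy}$ and satisfies
$$\kappa g(Z)\le\mathrm{con}(Z)-K_0\gamma^2\,\mathrm{dis}(Z).$$
Then
$$\Pr[\exists Z\in\mathcal Z:\ g(Z)\ge\xi]\le\frac{4\delta'|P|}{\kappa\xi}+6M\gamma^{-\xi/2}.$$

*Proof.* Put $\nu(Z)=\gamma^{g(Z)}/(\gamma^\xi+\sum_{Z'}\gamma^{g(Z')})$. For an edge $xy$, the map $\Phi_{xy}$ changes each $\nu(Z)$ by a factor of at most $\gamma^2$. It also interchanges concordance and discordance of that edge. Since it is an involution, it preserves the indicator of $xy\in G$.

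Apply Lemma 2(a) to
$$f=\mathbf 1[xy\in G]\sum_Z\nu(Z)\,\mathbf 1[xy\text{ is concordant for }Z],$$
and sum over $xy\in P$. This gives $\kappa\,\mathbb E\sum_Z\nu(Z)g(Z)\le\delta'|P|$.

Sets with negative score contribute at least $-M\gamma^{-\xi}$ to this sum. Sets with score below $\xi/2$ have total mass at most $M\gamma^{-\xi/2}$. On the event in the statement, the total mass of $\nu$ is at least $1/2$. So the probability $p$ of that event satisfies
$$\frac\xi2\Big(\frac p2-M\gamma^{-\xi/2}\Big)-M\gamma^{-\xi}\le\frac{\delta'|P|}\kappa ,$$
which rearranges to the claim. ∎

We use three consequences, each with $\xi\ge4$ and each holding simultaneously for all $Z\in\mathcal Z$.

*Bounded degree.* Suppose $G$ has degree at most $\Delta$. An exchange alters the status of at most $2\Delta$ edges. So we may take $\gamma=e$, $\kappa=4K\Delta$, $g=(\mathrm{con}-K\,\mathrm{dis})/\kappa$ and threshold $\xi/4$. Except with probability $\delta'|P|/(\Delta\xi)+6Me^{-\xi/8}$,
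$$\mathrm{con}(Z)\le K(\mathrm{dis}(Z)+\Delta\xi). \tag{3}$$

*Cliques.* Suppose $G$ is a clique on $h$ vertices that include $Y$ and $Z$. Then $\mathrm{con}-\mathrm{dis}=h|Y\cap Z|-|Y||Z|$. Also $\mathrm{con}\le h|Y\cap Z|$ and $\mathrm{dis}\le|Y||Z|$. Apply (3) with $\Delta=h$ to the sets $Z$ and their complements, which doubles $M$. We obtain
$$|Y\cap Z|\le K\Big(\frac{|Y||Z|}h+\xi\Big),\qquad\frac{|Y||Z|}h\le K(|Y\cap Z|+\xi). \tag{4}$$

*Small sets.* In the clique case, suppose $|Y|\le n$ and $|Z|\le z_0$, where $n+z_0\le h/2$ and $2K_0\gamma^2nz_0\le h\xi$. Then we may take $\kappa=h/2$ and $g=|Y\cap Z|-\xi$. Except with probability $4\delta'h/\xi+6M\gamma^{-\xi/2}$,
$$|Y\cap Z|\le2\xi. \tag{5}$$

The bound on the state enters through one observation. Once the seeds $\omega_u,\omega_{u+1},\dots$ are fixed, a set determined by the targets from timestamp $u$ onward is one of at most $2^s$ fixed sets. Fixing those seeds does not affect the law of the earlier targets.

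### C. Four Properties of a Low-State Mechanism

Assume the hypotheses of Theorem 3. Let $h$ be the largest power of two not exceeding $\lambda/(64K)$, and put
$$N=\lceil192Km\lambda/h\rceil,\qquad\alpha=1/(4K^3).$$
Let $r$ be the least power of two that is at least $\max\{r_0,\,2048N/\alpha\}$, where $r_0$ is a large constant. Put
$$n=h/r,\qquad\theta=\frac{\alpha^2n^2}{6Kh},\qquad\ell=\lceil\ln r\rceil .$$
Then $N,r=\Theta(m)$, $\theta=\Theta(\lambda/m^2)$ and $\ell=\Theta(\ln m)$. The constant $a$ is chosen last, and no implied constant depends on it. For large $a$, the number $n$ is a positive integer and $\theta=\Omega(a\ln\rho)$.

To prove Theorem 3, it suffices to derive a contradiction from
$$s\le\ell\theta/16. \tag{6}$$

Call a probability *negligible* if it is at most $\rho^{O(1)}(\delta'+e^{-\theta/16})$. For large $a$, a sum of $\rho^{O(1)}$ negligible terms is less than $1/8$.

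By (2), there are arbitrarily large $t$ with $\mathbb EQ_t\le2m\lambda$. Fix one, write $Q=Q_t$, and let $J$ be the interval of $Nh$ timestamps ending at $t$. We use the following terms.

- *Blocks* are the consecutive intervals of length $h$ starting from the beginning of $J$. They index both timestamps and slots. Only $O(\rho)$ blocks can be targeted during $J$.
- A block after $J$ is *sparse* if at most $h/2$ of its slots are targeted during $J$.
- Each block of $J$ is cut into $r$ *cells* of length $n$. A *span* is a union of consecutive cells of one block.
- For a span $I$ that precedes a block $B$, the set $V(I,B)$ consists of the first $n$ distinct slots of $B$ targeted during $I$, or all of them if there are fewer. Let $v(I,B)=|V(I,B)|$.
- For spans $I,I'$, where $I$ precedes $I'$ and both precede $B$, let $o(B)=|V(I,B)\cap V(I',B)|$.

**Lemma 5.** Under (6), with probability greater than $3/4$, the following hold for all such spans and blocks.

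- **(P1)** If $B^+$ is the block after $B$, then $v(I,B)\le K(v(I,B^+)+\theta)$.
- **(P2)** With $\mu=v(I,B)\,v(I',B)/h$, we have $o(B)\le K(\mu+2\theta)$ and $\mu\le K(o(B)+2\theta)$.
- **(P3)** If $B\ne B'$ and $v(I',B')<n$, then $o(B)\,v(I,B')\le Kn\,(o(B')+\theta)$.
- **(P4)** There are at most $3KQ+Nh/8$ pairs $(E,x)$ such that $E$ is a block of $J$ and $x$ is a slot of a sparse block that is targeted during $E$.

*Proof.* The statements are trivial for blocks that cannot be targeted. So there are $\rho^{O(1)}$ instances to consider. Note that $h/n$ and $h/\theta$ are also $\rho^{O(1)}$. Whenever $G$ below is a graph on slots, $Y$ is determined before these slots are reached. The hypothesis of Lemma 4 then follows directly from Lemma 2(b).

*(P1).* Let $G$ be the complete bipartite graph between $B$ and $B^+$. Let $Y$ be the set of targets during $I$, and let $\mathcal Z=\{B\}$. Write $b=|Y\cap B|$ and $b^+=|Y\cap B^+|$. Except with negligible probability, (3) gives
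$$b(h-b^+)\le K\big(b^+(h-b)+h\theta\big).$$
Hence $b\le K(b^++\theta)$. Truncating both counts at $n$ preserves this inequality.

*(P2).* A direct use of (4) would lose the factor $\ell$ in (6). We recover it by comparing one past with many futures.

Run the mechanism up to the start of $I'$. Continue it from that state $M_0$ times with independent seeds, where $M_0=\rho^{O(1)}$ is chosen below. Let $Y=V(I,B)$, and let $Z_i$ be the set $V(I',B)$ in continuation $i$. For a choice of $\ell$ continuations, let $U$ be the union of their sets $Z_i$. Let $D$ be the set of slots that lie in at least two of these sets.

We apply Section V-B three times to the clique on $B$.

1. Fix the seeds of continuation $i$. Then $Z_i$ is one of $2^s$ sets, while any other continuation $j$ is still an ordinary run. Apply (4) with $Z_j$ in the role of $Y$ and $\xi=\ell\theta$. It bounds every $|Z_i\cap Z_j|$, and so, for every choice,
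$$|D|\le z_0:=\ell^2K(n^2/h+\ell\theta)=O(\ell^3\theta).$$
2. Fix the seeds of all continuations. Then $U$ is one of $2^sM_0^\ell$ sets. So (4) holds for $Y$ and $U$ with $\xi=\ell\theta$.
3. Likewise $D$ is one of $2^sM_0^\ell$ sets, of which we keep those of size at most $z_0$. Take $\gamma=r^{1/3}$ and $\xi=\theta$. The conditions of (5) hold for large $r_0$, because $\ell^3/r^{1/3}\to0$. So $|Y\cap D|\le2\theta$.

These steps fail with negligible probability. Indeed, $\gamma^{-\theta/2}\le e^{-\ell\theta/8}$, and for large $a$, (6) gives
$$2^sM_0^\ell e^{-\ell\theta/8}\le(M_0e^{-\theta/16})^\ell\le M_0e^{-\theta/16}.$$

When they succeed, every choice of $\ell$ continuations satisfies
$$\sum_i|Y\cap Z_i|\le|Y\cap U|+\ell|Y\cap D|\le\sum_iK\Big(\frac{|Y||Z_i|}h+2\theta\Big).$$
Since $nz_0/h\le\theta$, it also satisfies
$$\sum_i\frac{|Y||Z_i|}h\le\frac{|Y||U|+\ell nz_0}h\le\sum_iK(|Y\cap Z_i|+2\theta).$$
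So fewer than $\ell$ continuations violate each inequality of (P2).

Every continuation, joined to the common past, has the law of the mechanism. Hence this instance of (P2) fails with probability at most $2\ell/M_0$ plus a negligible term. Take $M_0$ to be $16\ell$ times the number of instances. The terms $2\ell/M_0$ then sum to $1/8$.

*(P3).* Represent each slot of $V(I,B)$ and $V(I,B')$ by the timestamp at which it is first targeted in $I$. Let $G$ be the complete bipartite graph between these two sets of timestamps, so that $\Delta=n$ and $|P|\le h^2$. Let $\mathcal Z$ consist of the side belonging to $B$. Let $Y$ be the set of vertices whose slots are targeted during $I'$.

Consider an edge $xy$ with $x<y$, and put $p=X_x$ and $p'=X_y$. These slots are distinct and lie after $I'$. In Lemma 2(b), $\tau_t$ equals $(x\,y)$ up to timestamp $x$, then $(p\,y)$ up to timestamp $y$, and then $(p\,p')$ through the end of $I'$.

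Among the targets in $B\cup B'$ during $I$, this changes only repeated selections of $p$ and $p'$. So $G$, $\mathcal Z$ and the slot represented by each vertex are preserved. During $I'$ the targets are transposed by $(p\,p')$, so $Y$ becomes $(x\,y)Y$. Lemma 4 therefore applies.

Let $b$ and $b'$ count the vertices of $Y$ on the sides of $B$ and $B'$. Except with negligible probability, (3) gives
$$b\,(v(I,B')-b')\le K\big(b'(v(I,B)-b)+n\theta\big).$$
Hence $b\,v(I,B')\le Kn(b'+\theta)$. Finally, $b\ge o(B)$, and $b'=o(B')$ when $v(I',B')<n$.

*(P4).* Let $G$ be the disjoint union of the cliques on the blocks after $J$ that can be targeted. For a block $E$ of $J$, let $Y$ be the set of vertices targeted during $J$ before $E$. Let $Z$ be the set of vertices targeted during $E$. Fixing the seeds from the start of $E$ leaves $2^s$ possibilities for $Z$. So (3) holds with $\Delta=h$ and $\xi=\ell\theta$, except with negligible probability.

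We have $\mathrm{dis}\le h|Z\setminus Y|$. Each slot of $Y\cap Z$ in a sparse block lies on at least $h/2$ concordant edges. Thus $Z$ has at most $3K|Z\setminus Y|+2K\ell\theta$ slots in sparse blocks. Now sum over $E$. The numbers $|Z\setminus Y|$ add up to at most $Q$, and $2K\ell\theta\le h/8$ for large $r_0$. ∎

### D. Proof of Theorem 3

Count the pairs $(E,x)$ in which $E$ is a block of $J$ and $x$ is a later slot targeted during $E$. By Lemma 3 and Markov's inequality, there are at least $Nh/2$ of them with probability at least $3/4$. Also $Q\le8m\lambda$ with probability at least $3/4$. Fix an outcome in which both statements and (P1)–(P4) hold.

**Finding a busy block.** Since $3KQ\le Nh/8$, property (P4) leaves at least $Nh/4$ pairs whose slots are outside sparse blocks. These slots lie in at most $N+2Q/h\le2N$ blocks. So some block $B_0$ accounts for at least $h/8$ pairs.

Scan each block of $J$ that precedes $B_0$, cell by cell. Close a span as soon as it has targeted $n$ distinct slots of $B_0$, and start a new one. A closed span targets fewer than $2n$ such slots, and the remainder of a block targets fewer than $n$. If $j^*$ spans are closed, then $h/8<2nj^*+Nn$. Since $Nn\le h/16$, we get $j^*>r/32$.

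We thus have disjoint spans $I_1,\dots,I_{j^*}$, in temporal order and all preceding $B_0$, with $v(I_j,B_0)=n$.

**Growth of the busy region.** Let $B_i$ be the $i$-th block after $B_0$. We claim that
$$v(I_j,B_i)\ge\alpha n\qquad\text{for }0\le i<j\le j^*. \tag{7}$$
This holds for $i=0$, and hence for $j=1$. Assume it for some $j<j^*$, and fix $1\le i\le j$. Put $y=v(I_j,B_i)$ and $z=v(I_{j+1},B_i)$. The induction hypothesis, together with (P1) when $i=j$, gives
$$y\ge\alpha n/K-\theta\ge\alpha n/(2K).$$

If $z=n$ there is nothing to prove. Otherwise take $I=I_j$ and $I'=I_{j+1}$. Property (P2) for $B_0$ gives
$$o(B_0)\ge\frac{n^2}{Kh}-2\theta\ge\frac{n^2}{2Kh}.$$
Property (P3), followed by (P2) for $B_i$, then gives
$$\frac{ny}{2K^2h}\le o(B_i)+\theta\le\frac{Kyz}h+3K\theta .$$
Therefore
$$z\ge\frac n{2K^3}-\frac{3\theta h}y\ge2\alpha n-\frac{6K\theta h}{\alpha n}=\alpha n .$$
This proves (7).

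**Contradiction.** Each timestamp has one target, so (7) forces $I_j$ to contain at least $j\alpha n$ timestamps. Hence
$$Nh=|J|\ge\sum_{j\le j^*}j\alpha n>\frac{\alpha nr^2}{2048}=\frac{\alpha rh}{2048}\ge Nh .$$
So (6) is false, and $s>\ell\theta/16=\Omega(\lambda m^{-2}\ln m)$. ∎

### E. The Resulting Trade-off

**Corollary 1.** Fix constants $p\ge2$ and $p'\ge ap$. Let $\lambda$ be large and $\delta=\lambda^{-p'}$. Consider $(\epsilon,\delta)$-TLDP switch mechanisms with lookahead at most $\lambda^p$. For
$$24\le m\le\sqrt{\lambda/(ap\ln\lambda)},$$
the least number of state bits that achieves cost at most $m\lambda$ is
$$\Theta\Big(\frac{\lambda\ln m}{m^2}\Big),$$
with constants depending only on $\epsilon_0$, $p$ and $p'$.

*Proof.* For the lower bound, apply Theorem 3 with $\rho=\lambda^{p-1}$, using $\epsilon\ge1/\lambda$. For the upper bound, apply Theorem 2 with $\lfloor m/3\rfloor$ in place of $m$. Its lookahead is $O(\lambda^{3/2})$, and $\ln(k/\delta)=O(\ln\lambda)=O(\lambda/m^2)$. ∎

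At one end of this range, the optimal order of cost, $\Theta(\lambda)$, takes $\Theta(\lambda)$ bits. At the other end, cost of order $\lambda^{3/2}/\sqrt{\ln\lambda}$ takes $\Theta(\ln^2\lambda)$ bits. Every mechanism with less state, including every stateless one, costs more.

Theorem 3 also covers the regime of [1], where $\epsilon$ is fixed, the lookahead is $O(k)$ and $\delta=O(1/k)$. The cost never exceeds twice the lookahead, since total delay is at most total advance. So we may take $m=\rho=O(1)$, and $\Omega(k)$ bits are necessary for large $k$. In that regime, no retuning of the probabilities of RanSwitch satisfies Definition 1.

## VI. Related Work

**Temporal Perturbation.** TLDP was introduced in [2]. The switch operation, and the idea of making it stateful, come from [1], which is the closest work to ours. Meehan et al. [4] protect the order of records by shuffling with a Mallows distribution. These works do not bound the state that such reordering needs, and we know of no earlier bound of this kind for TLDP.

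**Shuffling with Little Memory.** Menuhin and Naor [5] give a tight trade-off between a dealer's memory and the predictability of the permutation it generates. Their dealer needs memory to avoid dealing a card twice. A switch mechanism avoids repetition for free, so the state required here is due to privacy alone.

**Space Lower Bounds for Privacy.** Dinur et al. [6] separate private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi [7] prove unconditional separations for user-level streaming problems, using a communication game and fingerprinting. Those bounds concern information about the input that an algorithm must retain. Our state is independent of the input and records only the mechanism's own random choices.

**Techniques.** FlagSwitch uses sequential selection proportional to weight, as in Luce's choice model [10]. Sampling a release time when an item is stored is familiar from Poisson mixes [11]. Lemma 1 ends with a standard source-coding bound, and Lemma 4 adapts [8], [9].

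## VII. Conclusion

For value-oblivious mechanisms with one switch per timestamp, and under the conditions of Corollary 1, misalignment $m\lambda$ takes $\Theta(\lambda m^{-2}\ln m)$ bits of state. The result is asymptotic: the constants in the lower bound are large, and we have not optimized the running time of TicketSwitch.

The exact cost with $o(\ln^2\lambda)$ bits remains open. So do the trade-offs for mechanisms that make several switches per timestamp, read the values, or need only computational privacy.
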